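\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\TCT}[1]{\ensuremath{P#1\,|\,\mathrm{ConfG}=(V,E)\,|\,\sum C_j}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\job}[4]{\draw (#1,#3) rectangle node{\scriptsize #4} (#2,#3+1);}
\title[An approximation dichotomy for scheduling with conflicts]{Scheduling on a fixed number of identical machines with $H$-free conflict graphs: an approximation dichotomy for the total completion time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study non-preemptive scheduling on a fixed number $m\ge2$ of identical machines, where jobs adjacent in a conflict graph may not overlap in time and the total completion time is minimized. Assuming $\mathrm P\neq\mathrm{NP}$, we determine for every $m$ and every graph $H$ whether the problem has a polynomial-time approximation scheme on conflict graphs with no induced copy of $H$. A scheme exists, for arbitrary processing times, exactly when $H$ is an induced subgraph of the four-vertex path, or $H$ is a complete graph with at most one edge removed, or $m=2$ and $H$ is the paw. All other cases are APX-hard even with bounded processing times. We prove APX-hardness in particular for two machines and complements of bipartite graphs, a case left open by Tellache, Aoudia and Boudhar. The same classification holds for the makespan when the processing times are integers bounded by a fixed constant $K\ge40$. For arbitrary conflict graphs and every fixed $m$, we approximate the total completion time within $4+\varepsilon$.
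\end{abstract}
\maketitle

\section{Introduction}

A set $J$ of $n$ jobs, with positive integer processing times (or lengths) $p_j$, must be processed without preemption on $m$ identical machines. The jobs are the vertices of a \emph{conflict graph} $G=(V,E)$, and adjacent jobs must occupy disjoint time intervals. Non-adjacent jobs are \emph{compatible}, and the complement $\overline G$ is the \emph{agreement graph}. We minimize the sum of the completion times $C_j$. As in~\cite{TAB}, the problem is written \TCT{m}. The number $m\ge2$ is a constant throughout.

A graph is \emph{$H$-free} if it has no induced copy of $H$. We write $P_k$, $C_k$ and $K_k$ for the path, cycle and complete graph on $k$ vertices, $K_t-e$ for $K_t$ minus an edge, and $+$ for disjoint union. The \emph{claw} is $K_{1,3}$, the \emph{paw} is a triangle with a pendant edge, and \emph{cographs} are the $P_4$-free graphs.

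Conflicts model jobs that compete for a resource which cannot be shared. The way resources are used restricts the conflict graph, so a central question is which restrictions make the problem easier.

Most work on this question concerns the makespan $C_{\max}$. Baker and Coffman~\cite{BC} studied unit-time jobs, and Bodlaender and Jansen~\cite{BJ} solved that case on cographs for fixed $m$. On two machines, Even et al.~\cite{EHKR} gave an exact algorithm for $p_j\in\{1,2\}$ and proved APX-hardness for $p_j\in\{1,2,3,4\}$. The two-machine problem is NP-hard for bipartite agreement graphs~\cite{BB}, and even when the agreement graph is a tree~\cite{MB}. For graph coloring, which corresponds to unit-time jobs and unlimited machines, Kr\'al' et al.~\cite{KKTW} classified all $H$-free classes: coloring is polynomial if $H$ is an induced subgraph of $P_4$ or $P_3+P_1$, and NP-hard otherwise.

For the total completion time, the shortest processing time (SPT) rule is optimal when there are no conflicts~\cite{CMM}. Janssen et al.~\cite{Jan} obtained the ratio $2-1/m$ for disjoint unions of cliques. With unit-time jobs, a greedy algorithm has ratio $4$~\cite{BBHST,FLT}. With unlimited machines, the problem is known as non-preemptive sum multicoloring, and Halld\'orsson and Kortsarz~\cite{HK} gave polynomial-time approximation schemes (PTASs) for planar graphs and graphs of bounded treewidth. Tellache, Aoudia and Boudhar~\cite{TAB} proved strong NP-hardness for two machines with two processing times and for three machines with unit-time jobs. For arbitrary processing times, they solved the cases of edgeless graphs, cliques and complements of stars. They asked for the complexity on further classes, in particular on complements of bipartite graphs with two machines.

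We answer the approximation version of their question for every class defined by one forbidden induced subgraph. Problem \TCT{m} on $H$-free conflict graphs has a PTAS if
\begin{itemize}
\item[(a)] $H$ is an induced subgraph of $P_4$, or
\item[(b)] $H$ is an induced subgraph of $K_t-e$ for some $t$, or
\item[(c)] $m=2$ and $H$ is the paw.
\end{itemize}
For every other pair $(m,H)$ it is APX-hard, by which we mean that some ratio $1+\varepsilon$ is NP-hard to achieve (Theorem~\ref{th:main}). The three schemes follow one principle. We delete conflicts until a cograph remains, schedule this relaxation, and restore the deleted conflicts at negligible cost. Case~(c) uses a time-reversal argument that is specific to two machines. We also obtain the ratio $4+\varepsilon$ for arbitrary graphs and processing times, whatever the fixed value of $m$.

Section~\ref{sec:hard} contains the hardness results and Section~\ref{sec:alg} the algorithms. Section~\ref{sec:class} combines them into the classification.

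\section{Computational complexity}\label{sec:hard}

We view a schedule as a family of half-open intervals, at most $m$ of which contain any given time. Such a family can always be assigned to $m$ machines. Rounding the starting times down preserves feasibility, so we take them to be integers. We write $p(X)=\sum_{j\in X}p_j$. Removing the periods in which all machines are idle gives a schedule of $X$ with makespan at most $p(X)$.

Stars are $P_4$-free, paw-free and $(K_t-e)$-free for $t\ge4$. The following observation therefore rules out exact polynomial algorithms for these classes unless $\mathrm P=\mathrm{NP}$. It adapts the hardness of minimizing the makespan among schedules of minimum total completion time~\cite{BCS}.

\begin{theorem}
For every $m\ge2$, problem \TCT{m} is NP-hard when $G$ is a star.
\end{theorem}

\begin{proof}
Take a Partition instance with positive numbers of sum $2B$, add $m-2$ numbers equal to $B$, and call the resulting numbers $g_1,\dots,g_k$. Group $i$ consists of $m-1$ jobs of length $3Bi$ and one job of length $3Bi+g_i$. Let $X$ be the set of these jobs and $Z$ their SPT value. Add a job $x$, in conflict with all of $X$, with $p_x>(|X|+1)p(X)$.

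An optimal schedule processes $x$ last, so its cost is at least $Z+p(X)/m+p_x$. Equality holds if and only if some schedule of $X$ with cost $Z$ has equal machine loads. The schedules of cost $Z$ are those in which every machine processes one job of each group, in increasing order and without idling~\cite{CMM}. Their loads can be equal if and only if the Partition instance has a solution.
\end{proof}

The remaining reductions start from a packing problem. There are $\nu$ bins of capacity $5$, and items of size $1$ or $5$, each \emph{admissible} for certain bins. A \emph{packing} puts some of the items into admissible bins without exceeding the capacities. The next lemma is a gap version of the graph balancing reduction in~\cite{EKS}.

\begin{lemma}\label{lem:pack}
For some $\beta>0$, it is NP-hard to distinguish \emph{yes-instances}, in which all items can be packed, from \emph{no-instances}, in which every packing omits at least $\beta\nu$ items. This holds when each item is admissible for at most two bins and the total size is at most $5\nu$.
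\end{lemma}

\begin{proof}
Consider formulas with three literals per clause and five occurrences per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses~\cite{Feige}.

Create a bin for each literal and each clause. Each variable gives an item of size $5$, admissible for its two literals. Each occurrence of a literal in a clause gives a unit item, admissible for these two bins. Each clause also has three unit items admissible only for its own bin. With $v$ variables, $\nu=11v/3$ and the total size is $15v\le5\nu$.

Given a satisfying assignment, put each variable item in the bin of its false literal, and one true occurrence per clause in its literal bin. The other items fit in the clause bins. Conversely, take a packing that omits $u$ items. Declare a literal false if its bin holds the variable item, and set the remaining variables arbitrarily. A clause is satisfied whenever its six items and the items of its variables are all packed. Thus at most $5u$ clauses are violated, and $\beta=\gamma/11$ works.
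\end{proof}

The \emph{padded} instance has additional unit items, admissible everywhere, that bring the total size to $5\nu$. In a padded yes-instance all bins can be filled exactly. In a padded no-instance every packing leaves at least $\beta\nu/5$ bins not full.

We transfer makespan gaps to the total completion time by adding many long jobs. These jobs must keep the graph in the required class, so they cannot always conflict with everything.

\begin{lemma}\label{lem:tail}
Fix $m$, a graph class $\mathcal G$, and constants $c>0$ and $d\in\{1,\dots,m\}$. Suppose that, from an instance of Lemma~\ref{lem:pack} and an integer $N\ge0$, one can build in time polynomial in $\nu+N$ a scheduling instance with $G\in\mathcal G$ of the following form. It has $O(\nu)$ \emph{main jobs} of length at most $40$, and $N$ \emph{tail groups}, each consisting of $d$ compatible jobs of length $40d$. For some $T=O(\nu)$:
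\begin{itemize}
\item[(i)] for a yes-instance, the main jobs have a schedule of makespan at most $T+10$;
\item[(ii)] for a no-instance, every schedule of the main jobs and any $k$ tail jobs has makespan at least $T+40k+c\nu$.
\end{itemize}
Here $T$ and the main jobs do not depend on $N$. Then, on $\mathcal G$, minimizing $\sum C_j$ is APX-hard with $p_j\le40m$, and minimizing $C_{\max}$ is APX-hard with $p_j\le40$.
\end{lemma}

\begin{proof}
We may assume that $\nu$ is large. For the makespan, take $N=0$.

For the total completion time, let $N=\Lambda\nu$ and $M=dN$. For a yes-instance, processing the main jobs and then the tail groups one by one costs at most
\[
20M^2+MT+O(\nu^2+M),
\]
where the hidden constant does not depend on $\Lambda$.

For a no-instance, order the jobs of any schedule by completion time. Let $j$ be followed by exactly $u<M$ jobs, of which $u'$ are main jobs. Delete these $u$ jobs and append the $u'$ main jobs sequentially. By~(ii),
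\[
C_j+40u'\ge T+40(M-u+u')+c\nu .
\]
Summing over $u=0,\dots,M-1$ gives $\sum C_j\ge20M^2+MT+c\nu M$. For a large constant $\Lambda$, the two bounds differ by at least $c\nu M/2$, which is a constant fraction of either.
\end{proof}

Each of the next three theorems is proved through Lemma~\ref{lem:tail}. Each therefore holds with bounded processing times, and also for the makespan. In all three constructions, an item becomes a job whose length is its size. A bin $b$ becomes a \emph{bin job} $a_b$, which is compatible with an item exactly when the item is admissible for $b$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.28cm,y=0.5cm]
\node at (-3,9.5) {(1)};
\job{0}{7}{8}{$y$}\job{7}{14}{8}{$a_b$}\job{14}{21}{8}{$y'$}
\job{0}{8}{9}{$z$}\job{8}{13}{9}{items}\job{13}{21}{9}{$z'$}
\job{7}{14}{10}{filler}
\node at (-3,5.5) {(2)};
\job{5}{15}{4}{10}\job{15}{25}{4}{10}\job{25}{35}{4}{10}
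\job{0}{40}{5}{$a_b$}
\job{0}{10}{6}{end of $a_{b-1}$}\job{10}{15}{6}{5}\job{15}{20}{6}{5}
\job{20}{25}{6}{items}\job{25}{30}{6}{5}\job{30}{40}{6}{start of $a_{b+1}$}
\node at (-3,2) {(3)};
\job{0}{14}{1}{14}\job{14}{21}{1}{$a_b$}\job{21}{35}{1}{14}
\job{0}{15}{2}{15}\job{15}{20}{2}{items}\job{20}{35}{2}{15}
\end{tikzpicture}
\caption{Schedule of one bin in (1) Theorem~\ref{th:three} with $m=3$, (2) Theorem~\ref{th:pawhard} with $m=3$, and (3) Theorem~\ref{th:twohard}. Numbers are lengths of frame jobs.}\label{fig}
\end{figure}

\begin{theorem}\label{th:three}
For every $m\ge2$, problem \TCT{m} is APX-hard when $\overline G$ is restricted to any one of the following classes: split graphs, claw-free graphs, bipartite graphs.
\end{theorem}

\begin{proof}
We use the unpadded instance. Bin $b$ has a bin job $a_b$ of length $7$, two \emph{guards} $z,z'$ of length $8$, two jobs $y,y'$ of length $7$, and $m-2$ \emph{fillers} of length $7$. The jobs $a_b,y,y'$ of all bins are the \emph{base jobs}, and they are pairwise in conflict. Job $a_b$ is compatible only with its guards, its fillers and its admissible items. Job $y$ is compatible only with $z$, and $y'$ only with $z'$. We take $d=1$ and let the tail jobs conflict with all other jobs. For pairs of non-base main jobs, we use one of three rules.
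\begin{itemize}
\item All pairs are compatible. Then $\overline G$ is a split graph.
\item Two jobs are compatible if and only if some bin job is compatible with both. Then every neighborhood in $\overline G$ is covered by two cliques, so $\overline G$ is claw-free.
\item No pair is compatible, and there are no fillers. Then $\overline G$ is bipartite. At most two jobs can run together, so for this rule we may assume $m=2$.
\end{itemize}

Let $T=21\nu$. For a yes-instance, process the bins one after another as in Figure~\ref{fig}(1). One machine runs $y,a_b,y'$, a second runs $z$, the items of $b$ and $z'$ within the same $21$ units, and the fillers run alongside $a_b$. This proves~(i).

Conversely, consider a schedule with $k$ tail jobs and makespan $T+40k+D$. There are $D$ time units in which neither a base job nor a tail job runs. Call a job \emph{exposed} if it runs in one of them, and call a bin \emph{good} if none of its guards and fillers is exposed. At most $mD$ jobs are exposed, so at most $mD$ bins are not good.

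Let $b$ be good. Its fillers coincide with $a_b$, which leaves one machine available during $a_b$. Each guard is longer than both base jobs compatible with it. It therefore overlaps $a_b$ and covers its first or last unit. The two guards cannot overlap during $a_b$, so they cover both of these units. Hence the items that overlap $a_b$ run sequentially within its five middle units.

The good bins thus define a packing. An omitted item is exposed or overlaps the bin job of a bin that is not good. For a no-instance, this gives $\beta\nu\le mD+7m^2D$, which proves~(ii).
\end{proof}

In the next construction the bin jobs are mutually compatible. They are kept apart by other jobs, which leave too few machines available.

\begin{theorem}\label{th:pawhard}
For every $m\ge3$, problem \TCT{m} is APX-hard when $G$ is paw-free.
\end{theorem}

\begin{proof}
We use the padded instance, with bin jobs of length $40$. Add $3\nu$ \emph{frames}, each with $m-2$ jobs of length $10$ and one job of length $5$, and take $d=m$. The frames and tail groups are the parts of a complete multipartite component of $G$. The only other conflicts join a bin job to an inadmissible item. Thus $G$ is the disjoint union of a complete multipartite graph and a bipartite graph, and it is paw-free. The main jobs have total length $30m\nu$. Let $T=30\nu$.

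For a yes-instance, number the bins from $0$ and start $a_b$ at time $30b$. Run the frames consecutively from time $5$, each in an interval of length $10$. Three frames lie inside $a_b$. Put their short jobs in their second, first and first halves, respectively, and put the items of $b$ in the second half of the middle frame (Figure~\ref{fig}(2)). The makespan is $T+10$.

Conversely, a schedule with $k$ tail jobs and total machine idle time $I$ has makespan $T+40k+I/m$. Say that a frame is \emph{active} when one of its jobs runs. Frames are active at disjoint times, each for at least $10$ units, and no tail job runs at these times. The total active time is therefore at most $T+I/m$.

Call a frame \emph{clean} if it is active for exactly $10$ units and no machine is idle during them. At most $I/m+I\le2I$ frames are not clean. A clean frame occupies an interval. In five of its units, called \emph{double}, exactly two non-frame jobs run. In the other five, exactly one does.

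The bin jobs and items have total length $45\nu$, and each clean frame contains $15$ units of this work. Hence at most $30I$ bin jobs run partly or wholly outside clean frames. There are at least $15\nu-10I$ double units, and at most $5\nu$ of them involve an item. So two bin jobs run together in at least $10\nu-10I$ double units.

Order the bin jobs by starting time. The \emph{front} of a bin job is its initial part during which an earlier bin job runs. Its \emph{rear} is its final part during which a later one runs. A front cannot contain a whole clean frame, so it meets at most two clean frames, in at most five units each. Every double unit with two bin jobs belongs to exactly one front. Therefore all but $10I$ fronts have exactly ten units in clean frames, and the same holds for rears. It follows that all but $50I$ bin jobs lie entirely in clean frames and have a front and a rear of length $10$.

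Let such a job $a_b$ start at time $\tau$. Its front is divided equally between two clean frames. Hence clean frames occupy $[\tau+5,\tau+15)$, $[\tau+15,\tau+25)$ and $[\tau+25,\tau+35)$. The double units of the first and third lie in the front and the rear, so no item runs during these two frames. In the middle frame, $a_b$ is the only bin job. Its five double units are therefore filled by items that lie wholly inside it and are admissible for $b$.

We obtain a packing with at least $\nu-50I$ full bins. For a no-instance, $50I\ge\beta\nu/5$, which proves~(ii).
\end{proof}

On two machines, hardness holds for a slightly different class.

\begin{theorem}\label{th:twohard}
Problem \TCT{2} is APX-hard when $\overline G$ is both $(P_3+2P_1)$-free and $(P_4+P_1)$-free.
\end{theorem}

\begin{proof}
We use the padded instance, with bin jobs of length $7$. Add $2\nu$ frames, each with two jobs of lengths $14$ and $15$, and take $d=2$. In $\overline G$, each frame, each tail group and the set of all items form cliques, with no edges between these cliques. A bin job is compatible with every job except the items inadmissible for it.

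Every induced $P_3$ of $\overline G$ contains a bin job. The non-neighbors of a bin job are items and form a clique, which excludes $P_3+2P_1$. In an induced $P_4+P_1$, the isolated vertex would be an item, so the path would contain no item. Its bin job would then be adjacent to the other three vertices of the path, which is impossible.

The main jobs have total length $70\nu$. Let $T=35\nu$. For a yes-instance, give each bin two frames. One machine runs the items of $b$ between the two jobs of length $15$, and the other runs $a_b$ between the two jobs of length $14$ (Figure~\ref{fig}(3)). This proves~(i).

Conversely, a schedule with $k$ tail jobs and idle time $I$ has makespan $T+40k+I/2$. Divide it into \emph{blocks}, the connected components of the overlap relation. Call a frame \emph{paired} if its two jobs overlap. Consider a block with $h$ bin jobs, $q$ paired frames, $r$ other frame jobs, and idle time $\iota$ within its time span.

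The $r$ unpaired jobs can overlap only bin jobs, so $14r\le7h+\iota$. Now take two consecutive paired frames of the block. By connectivity, some job runs across the end of the earlier frame. It must be a bin job, and it lies between the periods in which these frames occupy both machines. Thus $q\le h+1$, and the number $f=2q+r$ of frame jobs is at most $\frac52h+2+\iota$.

Call the block \emph{perfect} if $h=1$, $q=2$ and $\iota=0$. Then $f=4$. Every other block satisfies
\[
f\le\tfrac72h+3\iota .
\]
Indeed, this follows from the previous bound if $h\ge2$ or $\iota\ge1$. If $h=1$ and $\iota=0$, then $r=0$ and $q\le1$. If $h=\iota=0$, then $f=0$, since a paired frame alone causes idle time. Summing over the blocks and using $\sum f=4\nu$, we find at least $\nu-6I$ perfect blocks.

In a perfect block, the bin job lies between the two frames. There is no idle time, so the jobs of the left frame start together and those of the right frame end together. The frames then cover exactly the first and last units of the bin job. Only items are short enough to fill the five remaining units, so this bin is full. For a no-instance, $6I\ge\beta\nu/5$, which proves~(ii).
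\end{proof}

\section{Approximation algorithms}\label{sec:alg}

From now on, $\OPT$ denotes the minimum total completion time. An $O(1)$ term may depend on all fixed parameters, but not on the instance.

\subsection{Arbitrary conflict graphs}

The \emph{density} of a schedule of a job subset is its number of jobs divided by its makespan. We show that a bounded number of jobs nearly attains the maximum density. The greedy analysis of Feige, Lov\'asz and Tetali~\cite{FLT} then applies.

\begin{theorem}
For all fixed $m$ and $\varepsilon>0$, problem \TCT{m} has a polynomial-time $(4+\varepsilon)$-approximation algorithm.
\end{theorem}

\begin{proof}
Fix an integer $B>m$ and let $\rho=1/(1-m/B)$. The algorithm repeatedly appends a densest schedule of at most $B$ remaining jobs. It finds one by enumerating the subset, the machine assignment and the starting order.

Take any schedule of $k$ jobs. Divide them into groups of $B$ in order of completion, the last group possibly being smaller. From each group, delete the jobs that start before the previous group ends. At most $mk/B$ jobs are deleted, and the groups now occupy disjoint periods. Some group thus has at least $1/\rho$ times the original density. Hence each choice of the algorithm is within a factor $\rho$ of the maximum density.

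Suppose step $i$ starts with $n_i$ remaining jobs and schedules $b_i$ of them in time $\ell_i$. Charge $n_i\ell_i/b_i$ to each of these $b_i$ jobs. The total charge bounds the cost. Let $D_1\ge\dots\ge D_n$ be the completion times in an optimal schedule, and let the $k$th job from the end of our schedule belong to step $i$. Since $k\le n_i$, the optimal schedule completes at least $n_i/2$ of the $n_i$ remaining jobs by time $D_{\lceil k/2\rceil}$. The charge of this job is therefore at most $2\rho D_{\lceil k/2\rceil}$. Summing over $k$ gives $4\rho\,\OPT$, and we take $B$ large.
\end{proof}

\subsection{Reduction to bounded processing times}

We separate the jobs into ranges of similar lengths, an idea used for sum multicoloring in~\cite{HK}.

\begin{lemma}\label{lem:bounded}
Fix $m$ and a class $\mathcal G$ closed under induced subgraphs. Suppose that, for all fixed $K$ and $\delta>0$, instances with $G\in\mathcal G$ and $p_j\le K$ can be scheduled in polynomial time at cost at most $\OPT+\delta n^2$. Then \TCT{m} has a PTAS on $\mathcal G$ for arbitrary processing times.
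\end{lemma}

\begin{proof}
Let $Z=\sum_{i\le j}\min(p_i,p_j)$. In any schedule, the $k$th completion time is at least $1/m$ times the total length of the $k$ shortest jobs. Hence
\begin{equation}\label{eq:lb}
\OPT\ge Z/m\ge n^2/(2m).
\end{equation}
Let class $c$ contain the $n_c$ jobs with $2^c\le p_j<2^{c+1}$, and put $x_c=n_c2^{c/2}$. Pairs within a class give $\sum_cx_c^2\le2Z$.

Fix a rational $\varepsilon>0$ and let $W=\lceil33m/\varepsilon\rceil$. For a shift $\sigma\in\{0,\dots,W-1\}$, group the classes into \emph{windows} by the value of $\lfloor(c+\sigma)/W\rfloor$. Let $Z_\sigma$ be the sum of $\min(p_i,p_j)$ over pairs in different windows. At most $d$ shifts separate classes $c$ and $c+d$. By the Cauchy--Schwarz inequality and $\sum_{d\ge1}d2^{-d/2}<8.25$,
\[
\frac1W\sum_\sigma Z_\sigma\le\frac2W\sum_{d\ge1}d2^{-d/2}\sum_cx_cx_{c+d}\le\frac{33Z}{W}\le\varepsilon\,\OPT .
\]
Choose a shift that minimizes $Z_\sigma$.

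In each window, take $\varepsilon$ times the shortest length as the time unit and round the lengths up to integers. They are now at most $\lceil2^W/\varepsilon\rceil$. Stretching time shows that the optimum grows by a factor of at most $1+\varepsilon$. By~\eqref{eq:lb}, the assumed algorithm with $\delta=\varepsilon/(2m)$ loses at most another factor $1+\varepsilon$.

Restore the true lengths, remove the completely idle periods, and concatenate the windows from shortest to longest jobs. Concatenation adds at most $Z_\sigma$ to the cost. The optima of the windows sum to at most $\OPT$, so the result costs at most $((1+\varepsilon)^2+\varepsilon)\OPT$.
\end{proof}

\subsection{Cographs}

Every cograph is built from single vertices by disjoint unions and complete joins, and such a decomposition can be found in polynomial time~\cite{CLS}. Dynamic programming over it was used for unit-time jobs in~\cite{BJ}.

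\begin{lemma}\label{lem:cograph}
Fix $m$, $K$ and $\delta>0$. If $G$ is a cograph and $p_j\le K$, a schedule of cost at most $\OPT+\delta n^2$ can be found in polynomial time. So can a schedule whose makespan is within $\delta n+O(1)$ of the minimum.
\end{lemma}

\begin{proof}
Let $L=\lceil K^2/\delta\rceil$. A schedule is \emph{slotted} if it consists of $n$ consecutive slots of length $L+K$, and every job lies inside a slot. In an optimal schedule, delay by $iK$ each job that starts in $[iL,(i+1)L)$, and move empty slots to the end. The result is slotted, and each completion time grows by at most $K^2n/L\le\delta n$. It thus suffices to find a slotted schedule of minimum cost, or one with the fewest non-empty slots.

A \emph{pattern} is a multiset of non-empty integer subintervals of $[0,L+K)$ that covers no time more than $m$ times. There are $O(1)$ patterns, including the empty one. The \emph{profile} of a slotted schedule counts the slots of each pattern, so there are polynomially many profiles. Slots can be permuted freely, and ordering them by non-increasing number of jobs minimizes the cost. Hence the profile determines both objectives.

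For each node of the decomposition, we compute all profiles attainable by its jobs, with one schedule for each. This is immediate for a single job. At an internal node, take one profile of each child. Enumerate the non-negative integer matrices $(x_{\pi\pi'})$ having these profiles as row and column sums, where $x_{\pi\pi'}$ counts the slots in which $\pi$ and $\pi'$ are superimposed. We allow $x_{\pi\pi'}>0$ only if their multiset union is a pattern. At a join node, we also require that no interval of $\pi$ meets an interval of $\pi'$. These are exactly the feasibility conditions, and only polynomially many matrices are examined.
\end{proof}

\subsection{Relaxing and restoring conflicts}

Call a class $\mathcal G$ \emph{repairable} on $m$ machines if the following can be done in polynomial time, for all fixed $K$ and $\eta>0$. Given an $n$-job instance with $G\in\mathcal G$ and $p_j\le K$, we delete edges of $G$ to obtain a cograph $G'$. Then, given any $G'$-feasible schedule of a subset $X$ with makespan $T$, we construct a $G$-feasible schedule of $X$ with makespan at most $T+\eta n+O(1)$. Cographs are trivially repairable.

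\begin{lemma}\label{lem:repair}
Let $\mathcal G$ be closed under induced subgraphs and repairable on $m$ machines. Then \TCT{m} has a PTAS on $\mathcal G$. So does the makespan problem with $p_j\le K$, for every fixed $K$.
\end{lemma}

\begin{proof}
Assume $p_j\le K$. Given $\delta>0$, let $r=\lceil K/\delta\rceil$ and $\eta=\delta/r$. Deleting conflicts cannot increase the optimum. Lemma~\ref{lem:cograph} therefore gives a $G'$-feasible schedule of cost at most $\OPT+\delta n^2$, whose makespan we may take to be at most $Kn$.

Let phase $i$ consist of the jobs that start in $[(i-1)Kn/r,\,iKn/r)$. Each phase has a $G'$-feasible schedule of makespan at most $Kn/r+K$. Repair the phases separately and concatenate them. Phase $i$ now ends by time $i(Kn/r+\eta n)+O(1)$, so each completion time grows by at most
\[
Kn/r+r\eta n+O(1)\le2\delta n+O(1).
\]
The cost is at most $\OPT+4\delta n^2$ unless $n=O(1)$, in which case we enumerate. Lemma~\ref{lem:bounded} now gives the PTAS.

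For the makespan, repair the second schedule of Lemma~\ref{lem:cograph} as a whole. The error is $(\delta+\eta)n+O(1)$, while the optimum is at least $n/m$.
\end{proof}

\begin{theorem}\label{th:kte}
For all fixed $m$ and $t\ge3$, the $(K_t-e)$-free graphs are repairable on $m$ machines. Hence \TCT{m} has a PTAS on this class.
\end{theorem}

\begin{proof}
Let $s=t-2$. We use two facts about any induced subgraph $G_0$ of $G$.

\emph{Fact 1. A vertex of $G_0$ outside a maximal clique $Q$ of $G_0$ has fewer than $s$ neighbors in $Q$.} Otherwise this vertex, $s$ of its neighbors in $Q$ and one non-neighbor in $Q$ induce $K_t-e$. In particular, any $s$ vertices of $Q$ determine $Q$ through their common neighborhood. The maximal cliques of size at least $s$ can thus be listed in polynomial time.

\emph{Fact 2. Fix $r$. If $G_0$ has no independent set of size $r$ and no clique larger than $\omega$, then it has at most $r\omega+O(1)$ vertices.} Repeatedly remove a maximal clique of size greater than $rs$ from the remaining graph. If $r$ cliques were removed, Fact~1 would let us choose pairwise non-adjacent representatives, going from the last clique to the first. So fewer than $r$ are removed, and the rest has bounded size by Ramsey's theorem.

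Let $\theta=\eta/(K^2m!)$. We may assume $\theta n\ge s$, since otherwise a sequential schedule has makespan $O(1)$. Successively remove maximal cliques $Q_1,\dots,Q_k$ of size at least $\theta n$ from the remaining graph, until the remainder $R$ has no such clique. Then $k\le1/\theta$. The cograph $G'$ keeps only the edges inside the sets $Q_i$.

Suppose that $X$ has a $G'$-feasible schedule of makespan $T$. Then $p(X\cap Q_i)\le T$ for all $i$, and $p(X)\le mT$. Using McNaughton's wrap-around rule~\cite{McN}, reserve $p(X\cap Q_i)$ units of machine time in $[0,T)$ for each $i$, filling the machines one by one. Each $Q_i$ receives at most two segments, which are disjoint in time. The unreserved machine time is at least $p(X\cap R)$. It forms at most two periods, in each of which the number of available machines is constant.

We first place $X\cap R$. By exhaustive search, extract disjoint independent sets of $m!$ jobs of equal length for as long as possible. The rest has no independent set of size $Km!$. By Fact~2 it has at most $Km!\,\theta n+O(1)$ jobs, which we set aside. An extracted set can run on any number $1,\dots,m$ of machines without idle time. Place these sets one after another in the two periods, leaving a period when the next set does not fit. Less than $Km!$ machine time is wasted in a period that we leave. Hence $O(1)$ jobs remain, and we set them aside too.

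Next, for $i=k,k-1,\dots,1$, fill the segments of $Q_i$ from left to right. If at least $K$ units of the segment remain at time $\tau$, start a job of $X\cap Q_i$ that is compatible with all placed jobs outside $Q_i$ meeting $[\tau,\tau+K)$. There are at most $mK$ such placed jobs, all in $R\cup Q_{i+1}\cup\dots\cup Q_k$. By Fact~1 they exclude fewer than $mKs$ candidates. We therefore stop only when fewer than $mKs$ jobs remain, or when each segment has less than $K$ units left. In both cases $O(1)$ jobs of $X\cap Q_i$ remain, and we set them aside.

Finally, run the jobs set aside sequentially after time $T$. This takes at most $K^2m!\,\theta n+O(1)=\eta n+O(1)$ time.
\end{proof}

In contrast with Theorem~\ref{th:pawhard}, paw-free graphs can be repaired on two machines.

\begin{theorem}\label{th:paw}
The paw-free graphs are repairable on two machines. Hence \TCT{2} has a PTAS on this class.
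\end{theorem}

\begin{proof}
Olariu~\cite{Ol} proved that every component of a paw-free graph is triangle-free or complete multipartite. Call the jobs of the triangle-free components \emph{free} and the others \emph{bound}. Deleting all edges between free jobs gives a cograph $G'$. Take a $G'$-feasible schedule of $X$ with makespan $T$, where we may assume $T\le Kn$. A \emph{run} is a maximal time interval throughout which some bound job is being processed. We transform the schedule in three steps.

\emph{Step 1: no free job meets two runs.} Suppose that a free job $a$ meets two consecutive runs, separated by a gap $[u,v)$. The other machine ends a bound job at $u$, starts a bound job $z$ at $v$, and processes only free jobs in between. Move $z$ to start at $u$, and delay those free jobs by $p_z$. Job $z$ acquires no new overlap, and free jobs have no conflicts in $G'$. The schedule thus stays $G'$-feasible and within $[0,T)$. The sum of the starting times of the bound jobs decreases, so at most $Kn^2$ moves occur.

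Let $\rho$ now be the total length of the runs, and $\varphi$ the amount of work done outside them. Then
\begin{equation}\label{eq:runs}
T\ge\rho+\varphi/2 .
\end{equation}

\emph{Step 2: overlapping free jobs have equal lengths.} A \emph{piece} consists of a run and all jobs that meet it. By Step~1, different pieces share no job. At each end of a run, at most one free job protrudes. If this job has length $p$ and protrudes by $d$, we say that the end has \emph{type} $(p,d)$.

Two distinct pieces with ends of the same type $(p,d)$ can be joined as follows. Reverse them in time if necessary, so that these ends face each other, and leave a gap of length $d$ between the two runs. The two protruding jobs fill both machines during the gap, and no other overlap is created. Treat the result as one piece with its two outer ends, and repeat as long as possible. Each type then occurs in at most one piece, so at most $2K^2$ protruding ends remain.

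Pair the free jobs that meet no run by equal length, leaving at most $K$ single jobs, and run the two jobs of each pair in parallel. Concatenate all pieces, pairs and single jobs. Outside the original runs, both machines are busy except for $O(1)$ time. By~\eqref{eq:runs}, the makespan is at most $T+O(1)$. Inside a run, at most one free job is processed at any time. Hence any two overlapping free jobs have equal lengths.

\emph{Step 3: restoring the conflicts.} For each length $p$, list the intervals of the free jobs of length $p$ by starting time. Only consecutive intervals in this list can overlap, since otherwise three would share a point. These jobs may be reassigned to the intervals arbitrarily, because they are compatible in $G$ with all bound jobs.

Let $r=\lceil K/\eta\rceil$. The free jobs induce a triangle-free graph. By Ramsey's theorem and exhaustive search, all but $O(1)$ of those of length $p$ can be partitioned into independent sets of size $r$. Assign these sets to consecutive intervals of the list. Remove the last job of each set and the $O(1)$ leftover jobs. The remaining schedule is $G$-feasible. In total, at most $n/r+O(1)$ jobs were removed, and appending them takes at most $\eta n+O(1)$ time.
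\end{proof}

\section{Classification of $H$-free conflict graphs}\label{sec:class}

We now show that the preceding results cover every pair $(m,H)$.

\begin{theorem}\label{th:main}
Fix $m\ge2$ and a graph $H$. Problem \TCT{m} on $H$-free conflict graphs has a PTAS if
\begin{itemize}
\item[(a)] $H$ is an induced subgraph of $P_4$, or
\item[(b)] $H$ is an induced subgraph of $K_t-e$ for some $t$, or
\item[(c)] $m=2$ and $H$ is the paw.
\end{itemize}
Otherwise it is APX-hard, even with $p_j\le40m$. For every fixed $K\ge40$, the same cases separate a PTAS from APX-hardness for the makespan with $p_j\in\{1,\dots,K\}$.
\end{theorem}

\begin{proof}
In case~(a), every $H$-free graph is a cograph. In case~(b), it is $(K_t-e)$-free for some fixed $t\ge3$. Lemma~\ref{lem:repair}, with Theorems~\ref{th:kte} and~\ref{th:paw}, gives the schemes in all three cases.

Suppose that none of (a)--(c) holds, and let $F=\overline H$. Then $G$ is $H$-free if and only if $\overline G$ is $F$-free. Bipartite graphs are $K_3$-free, and split graphs have no induced $2P_2$, $C_4$ or $C_5$. Theorem~\ref{th:three} therefore applies if $F$ contains an induced $K_3$, $2P_2$, $C_4$, $C_5$ or claw.

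Assume that $F$ contains none of these. Every cycle of length at least six contains an induced $2P_2$, so $F$ is a claw-free forest, that is, a disjoint union of paths. As $F$ is $2P_2$-free, at most one of these paths has an edge, and that path has at most four vertices. Thus $F=P_k+sP_1$ with $k\le4$. Since (b) fails, $k\ge3$. Since (a) fails and $P_4$ is self-complementary, $s\ge1$.

Hence $F$ contains an induced $P_3+P_1$, the complement of the paw. For $m\ge3$, Theorem~\ref{th:pawhard} applies. For $m=2$, we have $F\ne P_3+P_1$ because (c) fails. Then $F$ contains an induced $P_3+2P_1$ or $P_4+P_1$, and Theorem~\ref{th:twohard} applies.
\end{proof}

\section{Conclusion}

For every fixed number of identical machines and every forbidden induced subgraph $H$, we determined whether the total completion time under conflicts admits a PTAS, assuming $\mathrm P\ne\mathrm{NP}$. The answer is the same for all $m\ge3$, and the paw is the only graph for which two machines behave differently. In the hard cases, the ratio $4+\varepsilon$ remains achievable.

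Several questions are left open. The exponents of our schemes depend on $m$ and $\varepsilon$, and we do not know whether cographs admit a PTAS when $m$ is part of the input. Lemma~\ref{lem:bounded} is specific to the unweighted sum, so our schemes do not cover the weighted sum, or the makespan with unbounded processing times. Classes defined by several forbidden induced subgraphs also remain to be classified.

\end{document}
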